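# A multilevel barrier algorithm for semidefinite least squares, with an $n^{5/2+\zeta}$ bound for nearest correlation matrices of bounded data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a symmetric $n\times n$ matrix with entries in $[-1,1]$, and fix $\zeta>0$. We give a randomized algorithm, in exact real arithmetic, that finds a correlation matrix within $\varepsilon$ of the one nearest to $C$. Its cost is that of $n^{1/2+\zeta}\,\mathrm{polylog}(1/\varepsilon)$ products of an $n\times n$ matrix with an $n\times\sqrt n$ matrix. With recently announced matrix multiplication exponents the dependence on $n$ is $n^{5/2+\zeta}$, and with the earlier ones it is $n^{2.543}$. Methods that use $\sqrt n$ dense factorizations cost $n^{11/4}$ even with the new exponents. More generally, consider a primal nondegenerate semidefinite least-squares problem with at most $n$ constraints, $\mathcal O(n^2)$ nonzero constraint coefficients and a known condition bound $\kappa=\mathcal O(n)$. With the new exponents we solve it in $n^{9/4+\zeta}\kappa^{1/4}$ operations, up to logarithmic factors. The main tool is a recursive form of acceleration in which one quantity bounds both the error of a subproblem and the rank of the matrix updates needed to solve it.

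*Keywords:* semidefinite least-squares problem; nearest correlation matrix; logarithmic barrier; low-rank updating; arithmetic complexity

*MSC 2020:* 65K05, 68W20, 90C22, 90C25

## 1. Introduction

Given symmetric $n\times n$ matrices $C,A_1,\dots,A_m$ and $b\in\mathbb R^m$, the semidefinite least-squares (SDLS) problem is

$$(\mathcal P)\qquad \min_X\ \tfrac12\|X-C\|_F^2\quad\text{s.t. } A_i\bullet X=b_i,\ i=1,\dots,m,\quad X\succeq0 .$$

Its best known instance is the nearest correlation matrix (NCM) problem, whose constraints are $X_{ii}=1$. There $C$ is usually assembled from separately estimated correlations, so its entries lie in $[-1,1]$.

Higham [9] solved the NCM problem by alternating projections. Malick [17] applied a quasi-Newton method to the dual of $\mathcal P$. Qi and Sun [19] gave a dual Newton method for NCM with local quadratic convergence, and Toh, Tütüncü and Todd [21] developed inexact path-following methods. Daili and Achache [4], whose paper is our starting point, showed that $\mathcal O(\sqrt n\log(n/\varepsilon))$ full Nesterov–Todd steps solve $\mathcal P$ from a nearly central point. They name initialization and large-step methods as subjects for further work.

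Each of these methods factorizes a dense $n\times n$ matrix at every iteration. Hence $\sqrt n$ iterations cost $n^{\omega+1/2}$ operations, where $\omega$ is the exponent of matrix multiplication, even if the Newton system is solved for free. With the recently announced bound $\omega\le 9/4$ [18], this is $n^{11/4}$. For linear objectives, low-rank updating has led to faster interior-point methods [11], [20]. With $m=\Theta(n)$, Song and Zhang [20] reach $n^{13/4+\zeta}$ for dense constraints and $n^{313/108+\zeta}$ for constraints with at most $n^2$ nonzeros. We know of no published high-accuracy bound below $n^{11/4}$ for the NCM problem.

In this paper we show that most of these factorizations can be replaced by thin matrix products. With the exponents (1.1) below, the results are as follows.

- The NCM problem with entries in $[-1,1]$ is solved in $\widetilde{\mathcal O}(n^{5/2+\zeta})$ operations (Theorem 4.1). No starting point and no other assumption on $C$ is needed.
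- A primal nondegenerate problem $\mathcal P$ with $m\le n$, with $N$ nonzeros in the $A_i$, and with the condition bound $\kappa$ of Section 2 is solved in $\widetilde{\mathcal O}\big((n\kappa)^\zeta(n^{9/4}\kappa^{1/4}+(n^2+N)\kappa^{1/2})\big)$ operations (Theorem 3.1). The accelerated dual gradient method costs about $(n^{9/4}+N)\kappa^{1/2}$.

Unlike the bounds of [4], [11], [20], ours depend polynomially on the condition bound. For NCM with entries in $[-1,1]$ we prove that $\kappa=3n$ is valid.

The algorithm uses the central path of [4] and halves the barrier parameter at each outer iteration. It recenters by an accelerated proximal point method whose subproblems are solved by the same method. To each subproblem we attach an *energy*. The energies of its own subproblems add up to at most a logarithmic multiple of it, apart from a small additive term. The energy also bounds the number of directions in which the primal and dual matrices can change appreciably. So the total rank of all updates on one level of the recursion is $\widetilde{\mathcal O}(n^{1+\zeta})$ when $\kappa=\mathcal O(n)$.

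Several ingredients are known. Accelerated proximal point methods are due to Güler [7] and were developed further in [15]. The form of our energy comes from the primal-dual view of acceleration of Lan and Zhou [14]. Recursion over a chain of regularized problems is used for linear systems in [6]. Our gradient estimates combine random probing [2] with nested variance reduction [23]. Low-rank updating goes back to Karmarkar [13], and [11], [20] exploit the fact that few eigenvalues move along a short piece of the central path. Jiang, Kyng and Zöcklein [12] take long steps for linear programming in the same parametrization of the path, with a different inner method. What we add is the recursive splitting of the energy and its use as a bound on ranks.

**Notation.** We write $\mathbb S^n$ for the symmetric matrices, $A\bullet B=\mathrm{Tr}(AB)$, $\mathcal AX=(A_i\bullet X)_i$ and $\mathcal A^*y=\sum_i y_iA_i$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $W_+$ is the positive part of $W$. Arithmetic operations, comparisons, square roots and standard Gaussian samples have unit cost. We fix $\zeta\in(0,1)$. The notation $\widetilde{\mathcal O}$ hides powers of $\log(n\kappa\rho/\varepsilon)$, where $\rho$ is the data bound of Section 2 and $\varepsilon\le\rho$. Constants and these powers may depend on $\zeta$. A quantity is *negligible* if it is at most $(n\kappa\rho/\varepsilon)^{-c}$ for a constant $c$ that we may choose as large as we wish. *With high probability* means with negligible probability of failure.

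Let $\omega(x)$ be the exponent for multiplying an $n\times n$ matrix by an $n\times n^x$ matrix. Put $T(r)=n^{\omega(\log_n r)}$ for $1\le r\le n$, and $T(r)=T(n)$ for $r>n$. Then $T$ is nondecreasing, $T(ar)\le aT(r)$ for $a\ge1$, and $\log T$ is convex in $\log r$ on $[1,n]$, see [16]. For $r\le n$, a product of width $r$, the QR factorization of an $n\times r$ matrix and the inversion of an $r\times r$ matrix each take $\mathcal O(n^{\zeta/6}T(r))$ operations [5]. We count each as $T(r)$ and restore the factor $n^{\zeta/6}$ in the proofs of the theorems.

It is known that $\omega(1/2)<2.043$ [22]. Recent preprints give

$$\omega(1)\le \tfrac94,\qquad \omega(\tfrac12)=2, \tag{1.1}$$

see [18] and the account in [20, Section 1.1]. We use these values only to evaluate $T$.

## 2. The multilevel barrier algorithm for SDLS

Let $X^*$ be the solution of $\mathcal P$ and put $W(y)=C+\mathcal A^*y$. A *multiplier* is a vector $y^*$ with $X^*=W(y^*)_+$. We make three assumptions.

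▷ **(A1)** $n\ge2$, $m\le n$, and the constraints are scaled so that $\|\mathcal A^*u\|_F\le\|u\|$ for all $u$.

▷ **(A2)** We are given a box or Euclidean ball $\mathcal B$ that contains $0$ and a multiplier $y^*$, and a number $\rho$ with $\|W(y)\|\le\rho$ on $\mathcal B$.

▷ **(A3)** We are given $\kappa\ge1$ such that $\mathrm{Tr}\big((\mathcal A^*u)X^*(\mathcal A^*u)\big)\ge(\rho/\kappa)\|u\|^2$ for all $u$.

Such a $\kappa$ exists exactly when the matrices $A_iX^*$ are linearly independent, which is primal nondegeneracy in the sense of [1]. We minimize the penalized dual function

$$\theta(y)=\tfrac12\|W(y)_+\|_F^2-b^\top y+p(y),\qquad p(y)=\tfrac12\,\mathrm{dist}(y,\mathcal B)^2,$$

and write $\theta^*=\theta(y^*)$. The first lemma is a global counterpart of the local nonsingularity used in [19].

**Lemma 2.1.** *For every $y$,*

$$\theta(y)-\theta^*\ge\tfrac12\|W(y)_+-X^*\|_F^2\qquad\text{and}\qquad \theta(y)-\theta^*\ge\frac{\|y-y^*\|^2}{15\kappa}.$$

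*Moreover, $\theta(0)-\theta^*\le2n\rho^2$.*

*Proof.* Put $W=W(y)$, $W^*=W(y^*)$ and $Z^*=X^*-W^*$. Then $Z^*\succeq0$, $Z^*X^*=0$ and $\|X^*\|,\|Z^*\|\le\rho$. For $X\succeq0$ we have $\frac12\|W_+\|_F^2\ge W\bullet X-\frac12\|X\|_F^2$. Since $b=\mathcal AX^*$, this gives

$$\theta(y)-\theta^*\ge p(y)+(W-W^*)\bullet(X-X^*)-Z^*\bullet X-\tfrac12\|X-X^*\|_F^2. \tag{2.1}$$

For $X=W_+$, the second term on the right is at least $\|X-X^*\|_F^2+Z^*\bullet X$. This proves the first inequality.

Let $y'$ be the projection of $y$ on $\mathcal B$. Put $\tau=\|y-y'\|$, $\Delta=\mathcal A^*(y'-y^*)$ and $q=\mathrm{Tr}(\Delta X^*\Delta)$. Take $X=(I+t\Delta)X^*(I+t\Delta)$ with $t=1/(10\rho)$. Then $t\|\Delta\|\le1/5$, and so

$$\Delta\bullet(X-X^*)\ge1.8\,tq,\qquad Z^*\bullet X\le t^2\rho q,\qquad \|X-X^*\|_F\le2.2\,t\sqrt{\rho q}.$$

Also $\mathcal A^*(y-y')\bullet(X-X^*)\ge-\tau^2/4-\|X-X^*\|_F^2$. By (2.1) and (A3),

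$$\theta(y)-\theta^*\ge\frac{\tau^2}4+(1.8-0.826)\,tq\ge\frac{\tau^2}4+\frac{\|y'-y^*\|^2}{11\kappa}\ge\frac{\|y-y^*\|^2}{4+11\kappa}.$$

Finally, $\theta-p$ has a 1-Lipschitz gradient as a function of $W$, and its gradient in $y$ vanishes at $y^*$. Hence $\theta(0)-\theta^*\le\frac12\|\mathcal A^*y^*\|_F^2\le2n\rho^2$. $\square$

### 2.1. The central path

For $\mu>0$, let $\varphi_\mu(0)=0$ and $\varphi_\mu'(w)=\frac12\big(w+\sqrt{w^2+4\mu}\big)$. The matrices $X=\varphi'_\mu(W(y))$ and $Z=X-W(y)$ are positive definite and satisfy $XZ=\mu I$. They lie on the central path of [4] when $\mathcal AX=b$, and then $y$ minimizes $\mathrm{Tr}\,\varphi_\mu(W(y))-b^\top y$. We put

$$\theta_\mu(y)=\mathrm{Tr}\,\varphi_\mu(W(y))-b^\top y+p(y).$$

Since $0\le\varphi_\mu'(w)-w_+\le2\mu/(2\sqrt\mu+|w|)$, we have

$$|\theta_\mu(y)-\theta(y)|\le2n\mu\log\Big(1+\frac{\|W(y)\|}{2\sqrt\mu}\Big),\qquad \|\varphi_\mu'(W)-W_+\|_F\le\sqrt{n\mu}. \tag{2.2}$$

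Dividing $C,b,\mathcal B$ and $y$ by $\sqrt\mu$ divides $\theta_\mu$ by $\mu$ and makes the barrier parameter equal to 1. *Within one outer iteration we always use this scaling.* We then write

$$X(y)=\varphi_1'(W(y)),\qquad Z(y)=X(y)^{-1},\qquad S(y)=X(y)+Z(y)=(W(y)^2+4I)^{1/2}\succeq2I .$$

The function $h(y)=\mathrm{Tr}\,\varphi_1(W(y))+p(y)$ is convex, and its gradient $\mathcal AX(y)+\nabla p(y)$ is 2-Lipschitz. Its Bregman distance $D(y,\bar y)=h(y)-h(\bar y)-\nabla h(\bar y)^\top(y-\bar y)$ therefore satisfies

$$\tfrac14\|\nabla h(y)-\nabla h(\bar y)\|^2\le D(y,\bar y)\le\|y-\bar y\|^2. \tag{2.3}$$

**Lemma 2.2.** *Let $t_1,\dots,t_n$ be the eigenvalues of $Z(y)Z(\bar y)^{-1}$. Then*

$$D(y,\bar y)\ge\tfrac12\|X(y)-X(\bar y)\|_F^2+\sum_{i=1}^n(t_i-1-\log t_i).$$

*Proof.* Up to a constant, $\mathrm{Tr}\,\varphi_1$ is the convex conjugate of $\Psi(X)=\frac12\|X\|_F^2-\log\det X$. So its Bregman distance equals $\Psi(\bar X)-\Psi(X)-\nabla\Psi(X)\bullet(\bar X-X)$, where $X=X(y)$ and $\bar X=X(\bar y)$. This is the right-hand side. The contribution of $p$ is nonnegative. $\square$

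### 2.2. The subproblems and their energy

Every subproblem has the form

$$\min_y\ h(y)+c^\top y+\frac\lambda2\|y\|^2 . \tag{2.4}$$

We specify $c$ by a point $y_0$ and the vector $w=\nabla h(y_0)+c$. Let $y^\circ$ be the solution of (2.4). The *energy* of a pair of points is

$$\mathcal E(y,z)=D(y,y^\circ)+\frac\lambda2\|z-y^\circ\|^2 .$$

Thus $\mathcal E(y,y)$ is the objective gap at $y$. A subproblem receives two starting points, one close to $y^\circ$ in the distance $D$ and one close in norm. Its energy can be far smaller than the objective gap at either of them.

Let $L=\lceil c_\zeta\log(n\kappa\rho/\varepsilon)\rceil$ for a sufficiently large constant $c_\zeta$, and put

$$K=\lceil(n\kappa)^{\zeta/3}\rceil,\quad J=KL,\quad\delta=\frac1{20K},\quad\lambda_\ell=\frac{K^{2\ell}}{60\kappa},\quad\beta_\ell=(80K^2)^{-\ell}.$$

Let $d$ be the least $\ell$ with $\lambda_\ell\ge80K$. Then $K\ge2$ and $d=\mathcal O(1/\zeta)$.

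Subproblems on level $\ell$ have $\lambda=\lambda_\ell$. On that level, a *valid estimate* at $y$ is a vector $\gamma$ with

$$\|\gamma-(\nabla h(y)-\nabla h(y_0))\|^2\le\frac{\lambda_\ell}{160}\Big(\delta\|X(y)-X(y_0)\|_F^2+\beta_\ell\Big). \tag{2.5}$$

Section 3.2 shows how to compute one.

### 2.3. Algorithm

---

**Procedure** $\mathrm{Solve}(\ell,y_0,z_0,w)$

**If** $\ell=d$, **return** $-w/\lambda_d$.

**For** $k=0,\dots,J-1$ **do**

- compute a valid estimate $\gamma_k$ at $y_k$;
- $u_k:=\big(z_k+(K-1)y_k\big)/K$;
- $w_k:=w+\gamma_k-(K-1)\lambda_\ell(z_k+Ky_k)$;
- $y_{k+1}:=\mathrm{Solve}(\ell+1,y_k,u_k,w_k)$;
- $z_{k+1}:=Ky_{k+1}-(K-1)y_k$.

**Return** $y_J$.

---

**Algorithm 1**

$y:=0$; $\Gamma:=2n\rho^2$.

**While** $\Gamma>\varepsilon^2/8$ **do**

- $\mu:=\Gamma/(nL)$, and scale as in Section 2.1;
- compute $w:=\nabla h(y)-b-\lambda_0y$ with negligible error;
- $y:=\mathrm{Solve}(0,y,y,w)$;
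- undo the scaling and set $\Gamma:=\Gamma/2$.

**Return** $\varphi'_\mu(W(y))$ for $\mu=\varepsilon^2/(16n)$.

---

## 3. The analysis of the algorithm

We use two known results. The first follows from [8, Theorems 9.2 and 10.6] and Markov's inequality.

**Lemma 3.1** ([8]). *Let $F\in\mathbb S^n$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$. With $\widetilde{\mathcal O}(1)$ products of $F$ by blocks of $\mathcal O(r)$ vectors and $\widetilde{\mathcal O}(T(r))$ further operations, one finds $U$ with $\mathcal O(r)$ orthonormal columns such that $\|(I-UU^\top)F\|\le2\sigma_{r+1}$ with high probability.*

The second is the trapezoidal rule, in the variable $\log t$, for the integral $x^{-1/4}=\pi^{-1}\sin(\pi/4)\int_0^\infty t^{-1/4}(x+t)^{-1}\,dt$.

**Lemma 3.2** ([3]). *For $0<\epsilon<1/2$ there are $\mathcal O(\log^2(1/\epsilon))$ explicit nodes $s_j\ge2$ and weights $\alpha_j>0$, all at most $\epsilon^{-\mathcal O(1)}$, such that*

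$$\Big|(w^2+4)^{-1/4}-\sum_j\frac{\alpha_j}{w^2+s_j^2}\Big|\le\epsilon\qquad\text{for all } w\in\mathbb R .$$

We fix these nodes once, for a negligible $\epsilon$.

### 3.1. Convergence and the splitting of the energy

Throughout this subsection all estimates are assumed to be valid.

Consider step $k$ of a call on level $\ell<d$, and write $\lambda=\lambda_\ell$ and $E_k=\mathcal E(y_k,z_k)$. Let $e$ be the error of $\gamma_k$ and put $\nu=\|e\|^2/(2\lambda)$. Let $y'$ be the exact solution of the subproblem created in this step, and let $E_k^c$ be the energy of its starting pair $(y_k,u_k)$. Put $z'=Ky'-(K-1)y_k$ and $E'=\mathcal E(y',z')$.

**Lemma 3.3.** *We have*

$$KE'+(K-1)E_k^c\le(K-1)E_k+\nu. \tag{3.1}$$

*If $y_{k+1}$ solves the subproblem with objective gap at most $\delta E_k^c+\beta_{\ell+1}$, then*

$$E_{k+1}+\tfrac14E_k^c\le\Big(1-\frac3{4K}\Big)E_k+\frac{2\nu+5K^2\beta_{\ell+1}}K. \tag{3.2}$$

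*Proof.* Write $y=y_k$ and $z=z_k$. Since $\lambda_{\ell+1}=K^2\lambda$ and $K(u_k-y')=z-z'$,

$$E_k^c=D(y,y')+\frac\lambda2\|z-z'\|^2 .$$

The linear term of the subproblem is $c+e-(K-1)\lambda(z+Ky)$. Its optimality condition is therefore

$$\nabla h(y')+c+e+\lambda z'+(K-1)\lambda(z'-z)=0 .$$

Subtract $\nabla h(y^\circ)+c+\lambda y^\circ=0$ and put $g=\nabla h(y')-\nabla h(y^\circ)$. Then

$$g=-e-\lambda(z'-y^\circ)-(K-1)\lambda(z'-z). \tag{3.3}$$

We take the inner product of (3.3) with $z'-y^\circ=(y'-y^\circ)+(K-1)(y'-y)$. For every $v$,

$$D(v,y^\circ)=D(v,y')+D(y',y^\circ)+g^\top(v-y'). \tag{3.4}$$

Using (3.4) with $v=y^\circ$ and with $v=y$, the left-hand side is at least

$$KD(y',y^\circ)+(K-1)\big(D(y,y')-D(y,y^\circ)\big).$$

Since $-e^\top(z'-y^\circ)\le\nu+\frac\lambda2\|z'-y^\circ\|^2$, the right-hand side is at most

$$\nu-\frac{K\lambda}2\|z'-y^\circ\|^2+\frac{(K-1)\lambda}2\big(\|z-y^\circ\|^2-\|z-z'\|^2\big).$$

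This proves (3.1).

Let $v=y_{k+1}-y'$, and let $\xi=D(y_{k+1},y')+\frac12K^2\lambda\|v\|^2$ be the gap in the subproblem. From $z_{k+1}=z'+Kv$, (3.4) and (3.3) we get

$$E_{k+1}-E'=\xi+\big(g+K\lambda(z'-y^\circ)\big)^\top v=\xi+\big((K-1)\lambda(z-y^\circ)-e\big)^\top v .$$

As $\|v\|\le K^{-1}\sqrt{2\xi/\lambda}$,

$$E_{k+1}-E'\le\xi+2\sqrt{E_k\xi}+\frac2K\sqrt{\nu\xi}\le5K\xi+\frac{E_k}{4K}+\frac\nu K .$$

By (3.1), $E'\le(1-1/K)E_k-E_k^c/2+\nu/K$. By hypothesis, $5K\xi\le E^c_k/4+5K\beta_{\ell+1}$. These three bounds give (3.2). $\square$

Inequality (3.2) says that the energy handed to a subproblem is paid for by a decrease in the energy of the caller. The next lemma carries this through the recursion.

**Lemma 3.4.** *Suppose that the call on level 0 has $y_0=z_0$ and $E_0\le2nL$. Then:*

(a) *every call on level $\ell$ returns a point with objective gap at most $\delta E_0+\beta_\ell$, where $E_0$ is its own initial energy;*

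(b) *in every call on a level $\ell<d$, we have $E_k\le2E_0+1$ for all $k$;*

(c) *on each level, the initial energies of all calls add up to $\widetilde{\mathcal O}(n)$;*

(d) *all iterates lie within distance $(n\kappa L)^{\mathcal O(1)}$ of the first one.*

*Proof.* For a given call put $Q_k=\frac{\lambda_\ell}2\|y_k-y^\circ\|^2$, and let $B_\ell=4nL\cdot9^\ell$. We show by downward induction on $\ell$ that (a) and (b) hold for any call with $E_0+Q_0\le B_\ell$, and for all calls below it. The call on level 0 meets this condition, because $Q_0\le E_0$ there.

On level $d$ the returned point $\hat y$ satisfies $\hat y-y^\circ=-(\nabla h(y_0)-\nabla h(y^\circ))/\lambda_d$. By (2.3), its gap is at most

$$(1+\lambda_d/2)\,\frac{4E_0}{\lambda_d^2}\le\frac{4E_0}{\lambda_d}\le\delta E_0 .$$

Now let $\ell<d$. Put $a=(\delta E_0+\beta_\ell)/8$ and $q=1-1/(2K)$. We claim that

$$E_k\le q^kE_0+2a,\qquad Q_k\le q^k(Q_0+2E_0)+2a. \tag{3.5}$$

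This is clear for $k=0$. Assume it for $k$. By Lemma 2.2, applied twice with $\bar y=y^\circ$,

$$\|X(y_k)-X(y_0)\|_F^2\le4(E_k+E_0)\le8E_0+8a .$$

So (2.5) gives $2\nu\le a/2$. Also $5K^2\beta_{\ell+1}=\beta_\ell/16\le a/2$.

Since $a\le B_\ell/4$, (3.1) and (3.5) give $E'+E_k^c\le2B_\ell$ and $Q_k\le\frac52B_\ell$. The initial value of $Q$ in the subproblem is $\frac{\lambda_\ell}2\|z'-y_k\|^2\le2E'+2Q_k$. Its sum with $E_k^c$ is thus at most $9B_\ell=B_{\ell+1}$. Hence (a) holds for the subproblem, and (3.2) yields

$$E_{k+1}+\tfrac14E_k^c\le qE_k+a/K. \tag{3.6}$$

Moreover $y_{k+1}=(1-1/K)y_k+z_{k+1}/K$, so by convexity $Q_{k+1}\le(1-1/K)Q_k+E_{k+1}/K$. These two recurrences give (3.5) for $k+1$.

Statement (b) follows from (3.5). The final gap is at most $E_J+Q_J\le3B_d\,e^{-L/2}+4a$. For $c_\zeta$ large the first term is at most $\beta_d/2$, which proves (a). Statement (d) follows from $Q_k\le\frac52B_d$, $\lambda_\ell\ge1/(60\kappa)$ and the bounded depth.

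Summing (3.6) over $k$ gives

$$\sum_kE_k^c\le4E_0+4La=\mathcal O\big(L(E_0+\beta_\ell)\big).$$

Level $\ell$ has $J^\ell$ calls, and $J^\ell\beta_\ell\le L^\ell$. So the total energy on level $\ell$ is at most $n\cdot\mathcal O(L)^{\ell+1}$. Since $\ell\le d$, this proves (c). $\square$

**Lemma 3.5.** *Algorithm 1 maintains $\theta(y)-\theta^*\le\Gamma$, and each of its calls on level 0 has $E_0\le2nL$.*

*Proof.* We use the unscaled variables. The inequality holds initially by Lemma 2.1. Suppose that it holds at the start $\bar y$ of an outer iteration, and put $r_0^2=\Gamma/\lambda_0$. By Lemma 2.1, $\|\bar y-y^*\|\le r_0/2$.

For any $y$ put $r=\|y-\bar y\|$. Then $\|W(y)\|\le\rho+r_0/2+r$, and (2.2) gives, for $c_\zeta$ large,

$$|\theta_\mu(y)-\theta(y)|\le\frac{2\Gamma}L\Big(\log\Big(1+\frac{\rho+2r_0}{2\sqrt\mu}\Big)+\frac{r^2}{r_0^2}\Big)\le\frac\Gamma{32}+\frac{\lambda_0r^2}8 .$$

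The call on level 0 minimizes $\Phi(y)=\theta_\mu(y)+\frac12\lambda_0r^2+e^\top(y-\bar y)$, where $e$ comes from the negligible error in $w$. The last term obeys the same bound. Hence

$$\theta(y)-\frac\Gamma{16}\le\Phi(y)\le\theta(y)+\frac\Gamma{16}+\frac34\lambda_0r^2 .$$

It follows that $\Phi(\bar y)-\min\Phi\le9\Gamma/8$, which is at most $2nL$ after division by $\mu$. It also follows that $\min\Phi\le\Phi(y^*)\le\theta^*+\Gamma/4$. By Lemma 3.4(a), the new point satisfies

$$\theta(y)-\theta^*\le\frac\Gamma{16}+\frac\Gamma4+\frac{9\delta\Gamma}8+\mu\le\frac\Gamma2 .\qquad\square$$

### 3.2. Low-rank updates and valid estimates

A *reference of quality $\eta$ for $y$* consists of an explicit matrix $\widetilde W\in\mathbb S^n$ with

$$\|S(y)^{-1/2}(W(y)-\widetilde W)S(y)^{-1/2}\|\le\eta,$$

together with the explicit inverses $(\widetilde W+\mathrm is_jI)^{-1}$ for the nodes of Lemma 3.2. To *apply* a matrix means to multiply it by a block of vectors with negligible error.

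By Lemma 3.4(d), every $W(y)$ that occurs has norm $(n\kappa\rho/\varepsilon)^{\mathcal O(1)}$. Every resolvent of a symmetric matrix at $\mathrm is_j$ has norm at most $1/2$. So the operations below magnify errors by polynomial factors only, and negligible errors remain negligible.

**Lemma 3.6.** *Suppose we have a reference of quality $\eta\le1/10$ for $y$, and write $S=S(y)$. Let $W'\in\mathbb S^n$ be explicit with $\|S^{-1/2}(W'-\widetilde W)S^{-1/2}\|\le1/2$. Then each of $(W'+\mathrm is_jI)^{-1}$, $S^{\pm1/2}$ and $X(y)$ can be applied to $r\le n$ vectors at cost $\widetilde{\mathcal O}(T(r))$, once $W(y)$ has been formed.*

*Proof.* Write $W=W(y)$. Since $s_j\ge2$, we have $\|S^{1/2}(W+\mathrm is_jI)^{-1}S^{1/2}\|\le1$. Hence $R=(\widetilde W+\mathrm is_jI)^{-1}$ satisfies $\|S^{1/2}RS^{1/2}\|\le10/9$. The series

$$(W'+\mathrm is_jI)^{-1}=\sum_{t\ge0}\big(R(\widetilde W-W')\big)^tR$$

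therefore converges with ratio at most $5/9$ after multiplication by $S^{1/2}$ on both sides, and $\widetilde{\mathcal O}(1)$ terms suffice.

Take $W'=W$. As $(W^2+s_j^2I)^{-1}=-s_j^{-1}\,\mathrm{Im}(W+\mathrm is_jI)^{-1}$, Lemma 3.2 lets us apply $S^{-1/2}$. We then obtain $S=(W^2+4I)S^{-1}$, $S^{1/2}=SS^{-1/2}$ and $X(y)=(W+S)/2$. $\square$

The next lemma converts energy into rank. The point $y^\circ$ in it need not be known.

**Lemma 3.7.** *Let $\widetilde W_0$ be a reference of quality $\eta\le1/10$ for $y_0$, and suppose $D(y,y^\circ)\le G$ and $D(y_0,y^\circ)\le G$. Then each of*

$$F_0=S(y_0)^{-1/2}(W(y)-\widetilde W_0)S(y_0)^{-1/2},\qquad F_1=S(y)^{-1/2}(W(y)-\widetilde W_0)S(y)^{-1/2}$$

*has at most $20G/\eta^2$ eigenvalues of modulus greater than $5\eta$.*

*Proof.* Let $X^\circ,Z^\circ,S^\circ,W^\circ$ be the matrices at $y^\circ$. If $|t-1|>\eta$, then $t-1-\log t\ge\eta^2/3$. So Lemma 2.2 gives a subspace of codimension at most $3G/\eta^2$ on which

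$$|v^\top(Z(y)-Z^\circ)v|\le\eta\,v^\top Z^\circ v .$$

It also gives a subspace of codimension at most $2G/\eta^2$ on which

$$|v^\top(X(y)-X^\circ)v|\le\eta\|v\|^2 .$$

The same holds for $y_0$. Let $\mathcal V$ be the intersection of these four subspaces. Its codimension is at most $10G/\eta^2$.

Recall that $W=X-Z$ and $S=X+Z$, and note that $Z^\circ+I\preceq\frac32S^\circ$. So for $v\in\mathcal V$, the quadratic forms of $W$ and $S$ at either $y$ or $y_0$ differ from those at $y^\circ$ by at most $\frac32\eta\,v^\top S^\circ v$. Therefore

$$|v^\top(W(y)-\widetilde W_0)v|\le(3+1.15)\,\eta\,v^\top S^\circ v\le5\eta\min\{v^\top S(y)v,\ v^\top S(y_0)v\}.$$

The Courant–Fischer theorem, applied at both ends of the spectrum, completes the proof. $\square$

**Lemma 3.8.** *In the setting of Lemma 3.7, let $25\eta\le1/10$. Without knowing $G$, one can compute a reference of quality $25\eta$ for $y$, with high probability, at cost $\widetilde{\mathcal O}\big(N+T(1+G/\eta^2)\big)$.*

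*Proof.* Form $W=W(y)$ at cost $\mathcal O(N+n^2)$.

Suppose first that we can apply $F\in\{F_0,F_1\}$. For $r=1,2,4,\dots$, use Lemma 3.1, put $P=I-UU^\top$, and estimate $\|PFP\|$ from below to within a factor 2 by the power method with a Gaussian start. Stop when the estimate is at most $12\eta$. The truncated series act as one fixed symmetric matrix that is negligibly close to $F$, so these routines apply to that matrix exactly. By Lemma 3.7 we stop with $r=\mathcal O(1+G/\eta^2)$. We obtain the symmetric matrix $\widehat F=F-PFP$ in factored form, of rank $\mathcal O(r)$, with $\|F-\widehat F\|\le24\eta$ up to a negligible error.

Lemma 3.6 lets us apply $F_0$, so we can compute $\widehat F_0$. Put

$$V=S(y_0)^{1/2}\widehat F_0S(y_0)^{1/2}=V_1V_2^\top,\qquad W'=W-V,$$

where $V_1,V_2$ have $\mathcal O(r)$ columns. Then $W'$ meets the hypothesis of Lemma 3.6 for the reference at $y_0$, so we can apply $R'=(W'+\mathrm is_jI)^{-1}$. By the Woodbury formula,

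$$(W+\mathrm is_jI)^{-1}=R'-R'V_1(I+V_2^\top R'V_1)^{-1}V_2^\top R' .$$

The inner inverse equals $I-V_2^\top(W+\mathrm is_jI)^{-1}V_1$, so its norm is polynomially bounded. We can now apply the resolvents of $W$. As in Lemma 3.6, this lets us apply $S(y)^{\pm1/2}$, and hence $F_1$.

Compute $\widehat F_1$ and put $\widetilde W=\widetilde W_0+S(y)^{1/2}\widehat F_1S(y)^{1/2}$. This matrix has quality $25\eta$ for $y$. It differs from $\widetilde W_0$ by a factored matrix of rank $\mathcal O(1+G/\eta^2)$, so the Woodbury formula gives its inverses within the stated cost. $\square$

We use references as follows. Put $\eta_\ell=25^{\ell-d}/10$, which is bounded below by a constant depending only on $\zeta$. A call on level $\ell$ receives a reference of quality $\eta_\ell$ for its point $y_0$. On level 0 we take $\widetilde W=W(y_0)$, at cost $\widetilde{\mathcal O}(N+T(n))$. In step $k$, the call uses the reference for $y_0$ to build one of quality $\eta_{\ell+1}$ for $y_k$, and passes it to the subproblem. By Lemmas 3.4(b) and 3.8, this costs

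$$\widetilde{\mathcal O}\big(N+T(1+E_0)\big). \tag{3.7}$$

It remains to compute the estimates. Put $\Sigma=\sum_iA_i^2$.

**Lemma 3.9.** *Let $U$ have $r_1\ge0$ orthonormal columns, let $P=I-UU^\top$, and suppose $\|P\Sigma P\|\le s$. Given references of quality at most $1/10$ for $y$ and $y_0$, one can compute a valid estimate on level $\ell$, with high probability, at cost $\widetilde{\mathcal O}\big(N+T(1+r_1+sK/\lambda_\ell)\big)$.*

*Proof.* The gradient of $p$ is explicit. So it suffices to estimate $\mathcal AM$ for $M=X(y)-X(y_0)$, a matrix that we can apply by Lemma 3.6. The part $M-PMP$ is obtained from $MU$.

For the other part, let $\Omega$ be a standard Gaussian $n\times t$ matrix, and apply $\mathcal A$ to the symmetric part of $t^{-1}(PMP\Omega)(P\Omega)^\top$. This is an unbiased estimate of $\mathcal A(PMP)$. A Gaussian quadratic form with matrix $B$ has variance at most $2\|B\|_F^2$. Hence the mean squared error is at most

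$$\frac2t\sum_i\|A_iPM\|_F^2=\frac2t\,\mathrm{Tr}(MP\Sigma PM)\le\frac{2s}t\|M\|_F^2 .$$

The error is a vector of Gaussian polynomials of degree two. Its $L^q$ norm is therefore at most $q$ times its $L^2$ norm for $q\ge2$, by [10, Theorem 5.10] and Minkowski's inequality. Taking $q=\widetilde{\mathcal O}(1)$ in Markov's inequality, we see that (2.5) holds with high probability for some $t=\widetilde{\mathcal O}(1+s/(\delta\lambda_\ell))$. The term $\beta_\ell$ in (2.5) absorbs the negligible errors. If $t\ge n$, we apply $M$ to the identity instead. $\square$

### 3.3. Complexity bound

**Theorem 3.1.** *Assume (A1)–(A3), and let the $A_i$ be given as lists with $N$ nonzeros in total. Let $0<\varepsilon\le\rho$ and $k_0=\min\{\kappa,n\}^{1/2}$. With high probability, Algorithm 1 returns $X\succeq0$ with $\|X-X^*\|_F\le\varepsilon$, and hence $\|\mathcal AX-b\|\le\varepsilon$, after*

$$\widetilde{\mathcal O}\Big((n\kappa)^\zeta\,\kappa^{1/2}\big(N+T(n/k_0)+k_0^{-1/2}T(n)\big)\Big)$$

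*operations. With the exponents (1.1), this is*

$$\widetilde{\mathcal O}\Big((n\kappa)^\zeta\big(n^{9/4}\kappa^{1/4}+(n^2+N)\kappa^{1/2}\big)\Big).$$

*Proof.* The random routines use fresh samples and are called polynomially often. So all of them succeed with high probability.

By Lemmas 3.5 and 2.1, the last $y$ satisfies $\|W(y)_+-X^*\|_F\le\varepsilon/2$. By (2.2), the final smoothing adds at most $\varepsilon/4$. We compute the output by Lemma 3.6. In the scaled variables its smallest eigenvalue is at least inverse polynomial, so a negligible error preserves positive definiteness.

For the cost, put $r_0=n/k_0$, so that $k_0\le r_0$. By (A1), $\mathrm{Tr}\,\Sigma\le n$. A product of $\Sigma$ with $r$ vectors costs $\mathcal O((N+n)r)$. So one use of Lemma 3.1, at cost $\widetilde{\mathcal O}(Nk_0+T(k_0))$, gives a matrix $U$ for Lemma 3.9 with $r_1=\mathcal O(k_0)$ and $s=2r_0$.

There are $\widetilde{\mathcal O}(1)$ outer iterations and $d=\mathcal O(1)$ levels. The cost $\widetilde{\mathcal O}(N+T(n))$ of starting an outer iteration is within the bound. Fix an outer iteration and a level $\ell<d$, and put $M=K^\ell$. Since $\lambda_\ell<80K$, we have $M=\mathcal O(\sqrt{K\kappa})$. The calls on this level make $\widetilde{\mathcal O}(KM)=\widetilde{\mathcal O}(K^{3/2}\sqrt\kappa)$ steps in total.

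*References.* We have $T(1+E_0)\le(2+E_0/r_0)T(r_0)$. Each call makes $J$ steps, and by Lemma 3.4(c) the values $E_0$ add up to $\widetilde{\mathcal O}(n)$. So the costs (3.7) add up to

$$\widetilde{\mathcal O}\Big(K^{3/2}\sqrt\kappa\,\big(N+T(r_0)\big)+K\frac n{r_0}T(r_0)\Big)=\widetilde{\mathcal O}\Big(K^{3/2}\sqrt\kappa\,\big(N+T(r_0)\big)\Big).$$

*Estimates.* The width in Lemma 3.9 is $\mathcal O(Kr_0\kappa/M^2)$. Let $M'$ be the point of $[\sqrt{\kappa/k_0},\sqrt\kappa\,]$ nearest to $M$. Apart from the terms $N$, which add up as before, the total cost is

$$\widetilde{\mathcal O}\big(KM\,T(Kr_0\kappa/M^2)\big)=\widetilde{\mathcal O}\big(K^{5/2}M'\,T(r_0\kappa/M'^2)\big).$$

The logarithm of $M'\,T(r_0\kappa/M'^2)$ is convex in $\log M'$. So this expression is largest at an endpoint, where it equals $\sqrt{\kappa/k_0}\,T(n)$ or $\sqrt\kappa\,T(r_0)$.

Since $K^{5/2}n^{\zeta/6}=\mathcal O((n\kappa)^\zeta)$, the first bound follows. Under (1.1), convexity gives $T(n/k_0)\le n^{9/4}k_0^{-1/2}$. Finally, $n^{9/4}\sqrt{\kappa/k_0}=\max\{n^{9/4}\kappa^{1/4},\,n^2\kappa^{1/2}\}$, which gives the second bound. $\square$

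## 4. The nearest correlation matrix problem

For the NCM problem with bounded entries, assumptions (A1)–(A3) hold with explicit constants, and the estimates are cheaper than in the general case.

**Theorem 4.1.** *Let $C\in\mathbb S^n$ have entries in $[-1,1]$, let $X^*$ be its nearest correlation matrix, and let $0<\varepsilon\le1$. With high probability, a correlation matrix $\widehat X$ with $\|\widehat X-X^*\|_F\le\varepsilon$ can be computed in*

$$n^{\omega(1/2)+1/2+\zeta}\,\mathrm{polylog}(n/\varepsilon)$$

*operations. The exponent is $5/2+\zeta$ under (1.1). By [22] alone, it is less than $2.543$ for small $\zeta$.*

*Proof.* We may assume $n\ge2$. Here $\mathcal A^*y=\mathrm{Diag}(y)$, so (A1) holds. The identity matrix is strictly feasible, so a multiplier $y^*$ exists. From $(X^*-C-\mathrm{Diag}(y^*))X^*=0$ we get

$$|y_i^*|=\big|((X^*-C)X^*)_{ii}\big|\le2n,$$

because all entries of $X^*$ and $C$ lie in $[-1,1]$. Thus (A2) holds with $\mathcal B=[-2n,2n]^n$ and $\rho=3n$. Since $X^*$ has unit diagonal, $\mathrm{Tr}(\mathrm{Diag}(u)X^*\mathrm{Diag}(u))=\|u\|^2$. So (A3) holds with $\kappa=3n$.

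We count operations as in Theorem 3.1. Now $\Sigma=I$, so Lemma 3.9 applies with $r_1=0$ and $s=1$. Fix a level and put $M=K^\ell$. On this level:

- there are $\widetilde{\mathcal O}(KM)=\widetilde{\mathcal O}(K^{3/2}\sqrt n)$ steps;
- the ranks in (3.7) add up to $\widetilde{\mathcal O}(KM+Kn)$, by Lemma 3.4(c);
- the widths in Lemma 3.9 add up to $\widetilde{\mathcal O}(KM+K^2n/M)$.

Since $T(r)\le(1+r/\sqrt n)\,T(\sqrt n)$, the level costs $\widetilde{\mathcal O}(K^2\sqrt n\,T(\sqrt n))$. The operations of cost $T(n)$ obey the same bound. As $K^2n^{\zeta/6}=\mathcal O(n^\zeta)$, the stated count follows.

Run the algorithm with accuracy $\varepsilon'=\varepsilon/(n+1)$, and put $\widehat X_{ij}=X_{ij}/\sqrt{X_{ii}X_{jj}}$. This is a correlation matrix. Since $|X_{ii}-1|\le\varepsilon'$,

$$|X_{ij}-\widehat X_{ij}|=|\widehat X_{ij}|\,\big|\sqrt{X_{ii}X_{jj}}-1\big|\le\varepsilon' .$$

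Hence $\|\widehat X-X^*\|_F\le(n+1)\varepsilon'=\varepsilon$. $\square$

The result extends to the entrywise weighted problem of [9] when the weights are comparable.

**Corollary 4.1.** *Fix $\chi\ge1$. Let $C\in\mathbb S^n$ have entries in $[-1,1]$ and let $H\in\mathbb S^n$ have entries in $[1/\chi,1]$. The bound of Theorem 4.1 also holds for approximating the correlation matrix that minimizes $\sum_{i,j}H_{ij}(X_{ij}-C_{ij})^2$.*

*Proof.* Let $\Pi$ be the projection on the correlation matrices, and let $\circ$ be the entrywise product. The solution is the fixed point of $X\mapsto\Pi(X-H\circ(X-C))$. This map contracts the Frobenius norm by the factor $1-1/\chi$. If $X$ is a correlation matrix, the argument of $\Pi$ has entries in $[-1,1]$. Starting from $I$, it therefore suffices to apply Theorem 4.1 $\mathcal O(\chi\log(n/\varepsilon))$ times with accuracy $\varepsilon/(2\chi)$. $\square$

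**Example 4.1.** The order $n$ of the growth constant in Lemma 2.1 cannot be improved for this class. Let $C$ be the matrix of ones, so that $y^*=0$, and let $y=-t(1,\dots,1)^\top$ with $0\le t\le n$. Then

$$\theta(y)-\theta^*=\tfrac12(n-t)^2+nt-\tfrac12n^2=\frac{\|y\|^2}{2n}.$$

## 5. Conclusion and future work

For inputs with entries in $[-1,1]$, the nearest correlation matrix can be computed to high accuracy at about the cost of one $n\times n$ matrix product carried out in $\sqrt n$ successive slices. For nondegenerate SDLS problems with $m\le n$, $N=\mathcal O(n^2)$ and $\kappa=\mathcal O(n)$, and with the exponents (1.1), the factor $\kappa^{1/2}$ of the accelerated dual method falls to $\kappa^{1/4}$, up to a factor $n^\zeta$.

These are asymptotic results in exact arithmetic. The hidden factors grow quickly as $\zeta$ decreases, and we make no claim about practical speed or bit complexity. We have not shown that the exponent $5/2$ can be reached with only logarithmic dependence on $\kappa$, which would cover NCM inputs with arbitrarily large entries. It would also be useful to have a single-loop method with the same control of ranks, since this could replace the factor $n^\zeta$ lost in the recursion by logarithms.
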